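# On the $\mathcal L_\infty$ tracking of large speed changes by nonlinear bidirectional heterogeneous platoons without leader broadcast

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study nonlinear heterogeneous platoons in which each vehicle interacts only with its two neighbours. The platoon is undisturbed and starts in steady motion. Its leader then moves through an arbitrary compact range of speeds with acceleration at most $g$. We assume, uniformly along the string, that the linearization at each frozen speed is strictly $\mathcal L_2$ string stable and lets each vehicle recover exponentially from errors behind it. Suppose that the second derivatives of the spacing policies of any $n$ consecutive vehicles sum to $O(\sqrt n)$. We prove that, for $g$ below a threshold independent of the platoon length, the tracking error of vehicle $i$ is then $O(\min\{g,i^{-1/2}\})$. If the policies span a finite-dimensional space, the square-root condition is also necessary for an $O(g)$ bound that holds whichever vehicle leads. The results are applied to an asymmetric protocol and to mixed human and automated traffic.

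## 1 Introduction

A platoon must be able to change speed. When the leader does so gently, one expects the accelerations, relative speeds and spacing errors of all followers to be proportionally small, however long the string is.

Monteil, Russo and Shorten (2019) obtained length-independent $\mathcal L_\infty$ bounds for nonlinear, heterogeneous, asymmetrically coupled platoons, with the aim of following a time-varying reference speed. Their design sends the position and speed of the leader to every vehicle. They asked whether a fully distributed protocol is possible, perhaps with nonlinear spacing policies, and whether human drivers can be included. This paper addresses both questions for the speed-tracking problem.

### Literature review

The weak-coupling theorem of Swaroop and Hedrick (1996) and the small-gain theorem of Besselink and Johansson (2017) need a gain below one between neighbours. Without a leader broadcast, the gain from the speed of one vehicle to the next equals one at zero frequency. Its peak-to-peak value exceeds one whenever the impulse response changes sign.

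The usual substitute is to linearize at each speed and check a frequency-domain inequality. Monteil, Bouroche and Leith (2019) develop such tests for heterogeneous traffic and explore their nonlinear validity by simulation.

Large-signal theorems are available for purpose-built laws. In Karafyllis, Theodosis and Papageorgiou (2020) and Theodosis, Samii and Bekiaris-Liberis (2026), the feedback drives each vehicle towards first-order monotone dynamics. Other designs appear in Wu, Zhang and Dimarogonas (2022) and Trakas, Bechlioulis and Berger (2026). Several of these works also treat initial errors and safety, which we do not. They do not show that the frozen-speed test controls a general nonlinear platoon.

One obstruction is classical: a nonlinear relation between speed and spacing steepens waves (Lighthill and Whitham, 1955; Newell, 1961). We determine how much of this nonlinearity a heterogeneous string can tolerate.

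### Contribution of this paper

Under uniform smoothness, recovery and strict frequency-domain conditions, we prove the following.

(i) Square-root cancellation of the curvatures of the spacing policies guarantees length-independent tracking of slow speed changes of any size within the admissible range (Theorem 1). No monotonicity or contraction is assumed.

(ii) For policies from a finite-dimensional space, this cancellation is also necessary (Theorem 2). A common policy must therefore have constant time headway.

(iii) The protocol of Monteil, Russo and Shorten, with its leader links replaced by spacing policies, meets the linear conditions under explicit local inequalities. In mixed traffic, automated vehicles can use nonlinear policies to cancel those of the human drivers.

The proof transports each speed level by its own frozen linearization. This idea comes from the transport-collapse scheme of Brenier (1984) and the kinetic test functions of Lions, Perthame and Souganidis (2013). The use of the pair $e^{\pm\Lambda v}$ to reduce oscillations is in the spirit of Moser (1964), and Lemma 2 follows the Fourier method of Thomée (1965).

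## 2 Notation and problem formulation

### 2.1 Notation

We write $|\cdot|$ for the Euclidean norm, $*$ for convolution, $\mathrm j$ for the imaginary unit and $\Gamma_a$ for the centred Gaussian density of variance $a$. Positive constants $C,c$ may change from line to line, but never depend on the platoon, its length or the vehicle index. The notation $x\asymp y$ means $cx\le y\le Cx$.

### 2.2 System description

Vehicle $i$ has position $q_i$, speed $v_i$ and gap $r_i=q_{i-1}-q_i$. The closed loop is

$$\dot x_i=f_i(v_{i-1},x_i,x_{i+1}),\qquad i=1,\dots,N,\tag{1}$$

with $x_{N+1}$ absent. The state $x_i$ consists of $r_i$, $v_i$ and any actuator or controller states, and $\dot r_i=v_{i-1}-v_i$. The leader's speed $v_0$ is the input. An index $i$ may also stand for a group of vehicles, in which case $q_i$ is the position of its last member.

Let $\mathcal J$ be an open interval of speeds. For each $\xi\in\mathcal J$ we assume a steady motion $x_i^\xi$ with all speeds equal to $\xi$. Its gap $\delta_i(\xi)$ is the *spacing policy* of vehicle $i$, and $h_i=\delta_i'$ is the time headway.

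The *tail* from $i$ is the platoon $i,\dots,N$ with input $v_{i-1}$. Its linearization at speed $\xi$ is
$$\dot y=A_i^\xi y+B_i^\xi(v_{i-1}-\xi).$$
Let $T_{i,\xi}(s)$ be its transfer function from $v_{i-1}$ to $v_i$.

We consider a family of platoons, typically of unbounded length, that contains all tails of its members. Thus any vehicle may take the role of leader.

### 2.3 Control goals

The tracking error of vehicle $i$ is its distance from steady motion at the current speed of its predecessor:
$$e_i(t)=\big|x_i(t)-x_i^{v_{i-1}(t)}\big|.$$

**Definition 1.** The family *tracks* if, for every compact interval $J_0\subset\mathcal J$, there are $K,g_0>0$ and a compact interval $J\subset\mathcal J$ with the following property. Let $v_0:\mathbb R\to J_0$ be constant for $t\le0$ and $g$-Lipschitz, with $g\le g_0$. Then each platoon, started in steady motion, has a global solution with speeds in $J$ and
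$$\sup_{i,t}e_i(t)\le Kg .$$

**Remark 1.** Only the leader's acceleration is required to be small. The range $J_0$ may be large, and the leader may cross it any number of times. Under C1 below, small errors satisfy
$$|v_i-v_{i-1}|+|r_i-\delta_i(v_i)|\le Ce_i,\qquad |\dot v_i|\le C(e_i+e_{i+1}),\tag{2}$$
where $e_{N+1}=0$.

## 3 Results

Each condition below is imposed on every compact subinterval of $\mathcal J$. The positive constants $M,\alpha,\gamma,L$ may depend on that subinterval, but not on the platoon or the indices.

- **C1 (smoothness).** The map $\xi\mapsto x_i^\xi$ is $C^2$, and $f_i$ is $C^2$ within distance $1/M$ of the steady motions. Their first and second derivatives are bounded by $M$.
- **C2 (recovery).** Solutions of $\dot y=A_i^\xi y$ satisfy $|y_i(t)|\le Me^{-\alpha t}\max_{l\ge i}|y_l(0)|$.
- **C3 (strict $\mathcal L_2$ string stability).** $|T_{i,\xi}(\mathrm j\omega)|^2\le(1+\gamma\omega^2)^{-1}$ for all real $\omega$.
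- **C4 (square-root cancellation).** $\big|\delta_{i+1}''(\xi)+\dots+\delta_{i+n}''(\xi)\big|\le L\sqrt n$ for all $i$ and $n$.

For predecessor following, C2 says only that the individual linearized vehicles are uniformly exponentially stable.

**Theorem 1.** *Under C1–C4 the family tracks. More precisely, in the setting of Definition 1 and for all $i$ and $t$,*
$$e_i(t)\le K\min\{g,\,i^{-1/2}\},\qquad \operatorname{dist}(v_i(t),J_0)\le Kg\log(1/g).\tag{3}$$

*Proof.* See Appendix B. ∎

**Theorem 2.** *Assume C1–C3, and let the functions $\delta_i''$ of the family lie in one finite-dimensional space. If the family tracks, then C4 holds.*

*Proof.* See Appendix B. ∎

The dimension hypothesis covers finitely many policies, and also polynomial policies of bounded degree.

**Corollary 1.** *Assume C1–C3, and let all vehicles have the same spacing policy. The family tracks if and only if that policy is affine.*

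*Proof.* Here C4 reads $n|\delta''|\le L\sqrt n$. For a family of unbounded length, as is understood in this corollary, it is equivalent to $\delta''=0$. ∎

**Remark 2.** A block of $n$ vehicles delays the speed level $\xi$ by $\sum h_l(\xi)$ and spreads it over a time of order $\sqrt n$. Condition C4 says that the differences between these delays are at most of the order of the spreading. No smallness of $L$ is needed.

We now take the protocol of Monteil, Russo and Shorten, delete its leader terms, and let its desired distances depend on speed:
$$\begin{aligned}\dot v_i={}&\varphi_i\big(r_i-\delta_i(v_i)\big)+b_i(v_{i-1}-v_i)\\&+\varepsilon_i\big[\varphi_i\big(\delta_{i+1}(v_i)-r_{i+1}\big)+b_i(v_{i+1}-v_i)\big].\end{aligned}\tag{4}$$
Here $\varphi_i(0)=0$, $b_i\ge0$, $\varepsilon_i\ge0$ and $\varepsilon_N=0$. Put $k_i=\varphi_i'(0)$ and $\mu_i(\xi)=k_i\big(h_i(\xi)-\varepsilon_ih_{i+1}(\xi)\big)$.

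**Corollary 2.** *Let $\varphi_i,\delta_i$ be $C^2$, and let their first two derivatives and the gains $b_i$ be uniformly bounded. Suppose that*
$$k_i,\qquad \mu_i,\qquad 1-\varepsilon_i,\qquad \mu_i^2+2(1+\varepsilon_i)(b_i\mu_i-k_i)\tag{5}$$
*have a common positive lower bound. Then (4) satisfies C1–C3, so Theorems 1 and 2 apply.*

*Proof.* See Appendix C. ∎

For $b_i=\varepsilon_i=0$, the last condition in (5) reads $\mu_i^2>2k_i$. A nonnegative impulse response would require $\mu_i^2\ge4k_i$.

Finally, consider finitely many types of human driver, with $C^3$ laws $\dot v=\Psi(r,v_{\rm pred},v)$. Let $\mathcal J$ be bounded. Assume that each type has a $C^3$ spacing policy and a Hurwitz linearization on the closure of $\mathcal J$. The drivers may be string unstable.

**Corollary 3.** *Let the platoons consist of groups, each formed by one automated vehicle and at most $m$ such drivers. Let the automated vehicle use*
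$$\delta'(v)\dot v=v_{\rm pred}-v+r-\delta(v),\qquad \delta(v)=\bar r+\bar hv-\sum\delta_{\rm human}(v),\tag{6}$$
*where the sum runs over its group. If $\bar h$ is large enough, the family tracks. Conversely, arbitrarily long platoons of identical groups with C1–C3 and a common total spacing policy track only if that policy is affine.*

*Proof.* See Appendix C. ∎

## 4 Numerical example

In (4), take $\varphi_i=\tanh$, $b_i=0.5$, $\varepsilon_i=0.2$ for $i<N$, $\mathcal J=(0,40)$ and
$$\delta_i(v)=8+1.8v+a_i(v-20)^2/200,\qquad |a_i|\le1 .$$
Then $1.6\le h_i\le2$ and $\mu_i\ge1.2$, so the last quantity in (5) is at least $0.48$. By Corollary 2, the family of these platoons and their tails tracks exactly when
$$\sup_{i,n}\ n^{-1/2}|a_{i+1}+\dots+a_{i+n}|<\infty .$$
It tracks for $a_i=(-1)^i$ and fails for every nonzero constant sequence. For $a_i=i^{-\nu}$ with $\nu\ge0$, it tracks if and only if $\nu\ge1/2$. All these designs pass the same frozen-speed test.

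## 5 Conclusions

For platoons satisfying C1–C3, square-root cancellation among the spacing policies gives length-independent tracking of large, slow speed changes. For finite-dimensional classes of policies the condition is exact. Initial errors and disturbances acting on the followers are not covered, and the constants produced by the proof are conservative.

## Appendix A. Mathematical tools

This appendix uses only C1–C3, and we may take $\gamma\le1$. Fix compact intervals $J\subset\operatorname{int}J'$ with $J'=[\xi_0,\xi_1]\subset\mathcal J$. Levels $\xi$ range over $J'$. For $y=(y_l)_{l\ge i}$, put $|y|_\kappa=\max_{l\ge i}e^{-\kappa(l-i)}|y_l|$.

**Lemma 1.** *There are $\beta>0$ and $\kappa\in(0,1/3]$ such that $\|e^{tA_i^\xi}\|\le Ce^{-2\beta t}$ in both $|\cdot|_\kappa$ and $|\cdot|_{2\kappa}$. The impulse response $k_{i,\xi}$ of $T_{i,\xi}$ satisfies*
$$|k_{i,\xi}(t)|+|\partial_\xi k_{i,\xi}(t)|\le Ce^{-\beta t},\qquad\int k_{i,\xi}=1,\qquad\int t\,k_{i,\xi}=h_i(\xi).$$
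*Moreover, $\sigma_i(\xi)=\int(t-h_i(\xi))^2k_{i,\xi}$ satisfies $\gamma\le\sigma_i\le C$ and $|\sigma_i'|\le C$.*

*Proof.* We omit $\xi$. Since $A_i$ is block tridiagonal with bounded blocks,
$$\|(e^{tA_i})_{lm}\|\le e^{Ct-|l-m|}.\tag{7}$$
A weighted geometric mean of (7) and C2 gives $\|(e^{tA_i})_{im}\|\le Ce^{-\alpha t/2-3\kappa(m-i)}$ for some $\kappa$. Hence the first block row of $(sI-A_i)^{-1}$ is analytic on $\operatorname{Re}s\ge-\alpha/4$, with blocks bounded by $Ce^{-3\kappa(m-i)}$, and $T_i'$ is bounded there. By C3 and the maximum principle, $|T_i|\le1$ on $\operatorname{Re}s\ge0$. Thus $|T_i|\le e^{\kappa/2}$ on $\operatorname{Re}s\ge-2\beta$ for small $\beta$.

For such $s$, let $(sI-A_i)y=w$, and let $\kappa'\in\{\kappa,2\kappa\}$. Write $y_l^v$ for the speed coordinate of $y_l$, with $y_{i-1}^v=0$. Applying the first block row of $(sI-A_l)^{-1}$ to the equations $l,\dots,N$ gives
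$$|y_l^v|\le e^{\kappa/2}|y_{l-1}^v|+Ce^{\kappa'(l-i)}|w|_{\kappa'},\qquad |y_l|\le C|y_{l-1}^v|+Ce^{\kappa'(l-i)}|w|_{\kappa'} .$$
Summing a geometric series yields $|y|_{\kappa'}\le C|w|_{\kappa'}$. The bound on $e^{tA_i}$ follows by integrating $e^{st}(sI-A_i)^{-1}$ around $\{\operatorname{Re}s\le-2\beta,\ |s|\le C\}$.

The bound on $\partial_\xi k_i$ follows from Duhamel's formula. Differentiating the steady-state equations shows that the unit step response of the tail converges to $\partial_\xi x^\xi$. Its speed coordinate gives $\int k_i=1$. Its gap coordinate gives $h_i=\int_0^\infty(1-\int_0^tk_i)\,dt=\int tk_i$. Finally, $|T_i(\mathrm j\omega)|^2=1-\sigma_i\omega^2+O(\omega^4)$, so C3 gives $\sigma_i\ge\gamma$. ∎

For a weight $\rho(t,\xi)$ and a speed profile $u$, define
$$\langle\rho,u\rangle=\int_{\mathbb R}\int_{\xi_0}^{u(t)}\rho(t,\xi)\,d\xi\,dt,\qquad (P_i\rho)(t,\xi)=\int k_{i,\xi}(\tau)\,\rho(t+\tau,\xi)\,d\tau .$$

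**Lemma 2.** *Let $a>0$, $m\ge0$ and $S=m+a$, and put $H_m=h_{i-m+1}+\dots+h_i$. Then $P_{i-m+1}\cdots P_i\Gamma_a=\mathcal K(t+H_m(\xi),\xi)$, where*
$$|\partial_t^b\mathcal K|+|\partial_t^b\partial_\xi\mathcal K|\le C_aS^{-(1+b)/2}\big(1+|t|/\sqrt S\big)^{-3},\qquad b=0,1,2 .$$
*The constant $C_a$ depends on $a$ only through $\min\{a,1\}$.*

*Proof.* The Fourier transform of $\mathcal K$ is $e^{-a\omega^2/2}\prod_l\overline{p_l}$, where $p_l=e^{\mathrm j\omega h_l}T_l(\mathrm j\omega)$. For every $\xi$ we have $p_l=1$ and $\partial_\omega p_l=0$ at $\omega=0$. Hence, for $d\le3$, both $\partial_\omega^d\partial_\xi p_l$ and, when $d\ge1$, $\partial_\omega^dp_l$ are bounded by $C|\omega|^{(2-d)_+}(1+|\omega|)$.

Put $\Omega=\sqrt S|\omega|$ and apply Leibniz's rule. A differentiated factor, counted with its $m$ possible positions, contributes at most $CS^{d/2}(1+\Omega)^3$. At most four factors are differentiated. By C3 and Bernoulli's inequality, the remaining factors and the Gaussian have product at most $C_{a,q}(1+\Omega)^{-q}$ for every $q$. Therefore
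$$|\partial_\omega^d\widehat{\mathcal K}|+|\partial_\omega^d\partial_\xi\widehat{\mathcal K}|\le C_aS^{d/2}(1+\Omega)^{-4},\qquad d\le3 .$$
Fourier inversion, with zero and with three integrations by parts, proves the claim. ∎

Call a solution on $\mathbb R$ ***$G$-slow from $j$*** if each $v_l$ with $l\ge j$ takes values in $J$ and is $G$-Lipschitz, and $e_l\le G$ for $l>j$. From now on $G$ is small. Put
$$D[u](t)=\int_{\mathbb R}e^{-\beta|\tau|/2}\big(u(t-\tau)-u(t)\big)^2d\tau .$$

**Lemma 3.** *Let the solution be $G$-slow from $i-1$. Put $u=v_{i-1}$ and $D=D[u]$. Then*
$$e_i(t)\le C\big(\sqrt{D(t)}+G^2\big),\qquad \big|v_i(t)-(k_{i,u(t)}*u)(t)\big|\le C\big(D(t)+G^4\big).$$

*Proof.* Take $t=0$ and $\xi=u(0)$. Put $w=u-\xi$ and $y_l=x_l-x_l^\xi$. Slowness gives
$$|w(t)|+|y_l(t)|\le CG(1+l-i+|t|).$$
We have $\dot y=A_i^\xi y+B_i^\xi w+\mathcal N$, where
$$|\mathcal N_l|\le C\big(|y_{l-1}|^2+|y_l|^2+|y_{l+1}|^2\big)$$
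and $w$ replaces $y_{i-1}$. For small arguments this is Taylor's formula. For the others it holds because $f_l$ is bounded along the solution and the Jacobians are bounded.

Since $y$ is bounded, variation of constants from $-\infty$ gives
$$|y(t)|_\kappa\le C\int_0^\infty e^{-2\beta\tau}|w(t-\tau)|\,d\tau+CG^2(1+|t|)^2.\tag{8}$$
At $t=0$ this is the first claim. Next, $|\mathcal N|_{2\kappa}\le C(w^2+|y|_\kappa^2)$. The difference in the second claim is at most $C\int_0^\infty e^{-2\beta\tau}|\mathcal N(-\tau)|_{2\kappa}\,d\tau$. Inserting (8) and using the Cauchy–Schwarz inequality completes the proof. ∎

**Lemma 4.** *In the setting of Lemma 3, the following hold.*

*(a) For every weight $\rho$,*
$$|\langle\rho,v_i\rangle-\langle P_i\rho,u\rangle|\le CG^2\int\sup_\xi\big(|\rho|+|\partial_\xi\rho|\big)\,dt .$$

*(b) There is a small constant $\theta>0$ with the following property. Let $1/\theta\le\Lambda\le\theta/G$ and $\rho=e^{\Lambda\xi}W$. Assume that $W>0$, that $\sup_\xi W$ is integrable, and that*
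$$|\partial_t\log W|\le\theta,\qquad|\partial_\xi\log W|\le\theta\Lambda .$$
*Put $F(t)=\rho(t,u(t))$. Then $\Lambda\int_{\xi_0}^{u(t)}\rho\,d\xi\asymp F(t)$, and*
$$\langle\rho,v_i\rangle\le\langle P_i\rho,u\rangle-c\Lambda\int FD\,dt+CG^3\langle\rho,u\rangle.\tag{9}$$

*Proof.* Omit the index of $k$ and fix $t$. Put
$$\Delta(\tau)=u(t-\tau)-u(t),\qquad \bar\Delta=\int k_{u(t)}\Delta,\qquad \Pi(y)=\int_{u(t)}^{u(t)+y}\rho(t,\xi)\,d\xi .$$
Since $\int k_\xi=1$, Fubini's theorem shows that $\langle\rho,v_i\rangle-\langle P_i\rho,u\rangle$ is the integral over $t$ of
$$\Pi(v_i-u)-\int k_{u(t)}\Pi(\Delta)\,d\tau+\int\!\!\int_{u(t)}^{u(t-\tau)}\big(k_{u(t)}-k_\xi\big)(\tau)\,\rho(t,\xi)\,d\xi\,d\tau.\tag{10}$$
By Lemma 3, $v_i-u=\bar\Delta+O(D+G^4)$. Also $\bar\Delta^2\le CD\le CG^2$. Expanding $\Pi$ to first order proves (a).

For (b), take $\theta$ smaller than the distance from $J$ to the ends of $J'$. The comparison with $F$ follows from $\partial_\xi\log\rho=\Lambda(1+O(\theta))$. The same relation gives
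$$\Pi(y)=F\big(y+\tfrac12\Lambda y^2\big)+O\big(F\Lambda y^2(\theta+\Lambda|y|)e^{2\Lambda|y|}\big).$$
Since $\Lambda|\Delta(\tau)|\le\theta|\tau|$ and $1\le\theta\Lambda$, expression (10) equals
$$-\tfrac12\Lambda FV+O\big(\theta\Lambda FD+FG^4\big),\qquad V=\int k_{u(t)}\Delta^2-\bar\Delta^2 .$$
The kernel may change sign, so $V$ need not be nonnegative. It suffices to prove
$$\int FV\,dt\ge c\int FD\,dt\tag{11}$$
with $c$ independent of small $\theta$.

Let $\bar u(t)=\int_0^\infty\beta e^{-\beta\tau}u(t-\tau)\,d\tau$ and $z=u-\bar u$. Then
$$\bar u'=\beta z,\qquad z^2\le CD,\qquad \Delta(\tau)=\Delta_\tau z:=z(t-\tau)-z(t)-\beta\int_{t-\tau}^tz.\tag{12}$$
Define the quadratic expression
$$\mathcal Q_\xi[z]=\int k_\xi(\Delta_\tau z)^2d\tau-\Big(\int k_\xi\Delta_\tau z\,d\tau\Big)^2-c_0\int e^{-\beta|\tau|/2}(\Delta_\tau z)^2d\tau .$$
On $L^2$, the form $\int\mathcal Q_\xi[\cdot]\,dt$ has Fourier symbol
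$$\Big(1+\frac{\beta^2}{\omega^2}\Big)\Big(1-|T_{i,\xi}(\mathrm j\omega)|^2-c_0\int e^{-\beta|\tau|/2}|e^{-\mathrm j\omega\tau}-1|^2d\tau\Big).$$
By C3 this is nonnegative for a fixed small $c_0>0$.

We localize with $\chi_{t_0}(t)^2=\theta e^{-2\theta|t-t_0|}F(t)$, whose integral over $t_0$ is $F(t)$. Both $\log F$ and $\log\chi_{t_0}$ are $3\theta$-Lipschitz. With $Z=e^{-\beta|\cdot|/4}*z^2$, formula (12) therefore gives
$$\big|\mathcal Q_\xi[\chi_{t_0}z]-\chi_{t_0}^2\mathcal Q_\xi[z]\big|\le C\theta\chi_{t_0}^2(D+Z).$$
Moreover $|\mathcal Q_{u(t_0)}[z]-\mathcal Q_{u(t)}[z]|\le CG|t-t_0|D$, and $G\le\theta^2$. Consequently
$$0\le\iint\mathcal Q_{u(t_0)}[\chi_{t_0}z]\,dt\,dt_0\le\int F(V-c_0D)\,dt+C\theta\int F(D+Z)\,dt .$$
Finally, $\int FZ\le C\int Fz^2\le C\int FD$. This proves (11) for small $\theta$. ∎

Changing the sign of all speeds gives a mirror version of (b). It uses the factor $e^{-\Lambda\xi}$ and integration over $u(t)\le\xi\le\xi_1$.

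## Appendix B. Proofs of the technical results

### Proof of Theorem 1

We first assume that a solution is slow and show that it obeys strictly better bounds. A continuity argument then removes the assumption.

**Lemma 5.** *Let the solution be $G$-slow from $j$, and let $1/\theta\le n\le G^{-3}$. For $j\le i\le j+n$, the range of $v_i$ lies within $CG\log n$ of the range of $v_j$.*

*Proof.* Use (9) with $\Lambda=\theta/G$ and $W=e^{-|t-t_0|/n}$. Since $P_lW\le(1+C/n)W$, we get $\langle\rho,v_i\rangle\le C\langle\rho,v_j\rangle$. Hence $e^{\Lambda v_i(t_0)}\le Cn\,e^{\Lambda\sup v_j}$. The mirror version gives the lower bound. ∎

**Lemma 6.** *Assume C4. For every $\eta>0$ there is $R$ such that the following holds for all small $G$. If the solution is $G$-slow from $j$ and $i\ge j+R/G^2$, then*
$$|v_i(t)-v_i(t')|\le\eta\quad\text{whenever }|t-t'|\le1/G.\tag{13}$$
*If in addition $v_j$ is $(G/R)$-Lipschitz, then (13) holds for all $i\ge j$.*

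*Proof.* By translation it suffices to treat $|t|,|t'|\le1/G$. We choose a large parameter $p$, then $R$, and then take $G$ small. **The constants $C,c$ in this proof do not depend on $p$.**

*Step 1: weights.* Let $n_0=\lceil G^{-2}\rceil$ and $n=n_0+m$, where $0\le m\le\min\{i-j,\,R_1n_0\}$. The integer $R_1=R_1(p)$ is fixed in Step 3. With $H_m$ as in Lemma 2, set
$$S_m=n_0+\sigma_{i-m+1}+\dots+\sigma_i,\qquad x=\frac{t+H_m(\xi)}{\sqrt{S_m(\xi)}},$$
$$Q(x)=(1+x^2/p)^{-p/2},\qquad W_m=S_m^{-1/2}Q(x),\qquad t_m=-H_m(\xi_0).$$
Lemma 1 and C4 give
$$S_m\asymp n,\qquad|S_m'|\le Cn,\qquad|H_m'|+|H_m+t_m|\le C\sqrt n.\tag{14}$$
With $\zeta=x^2/(p+x^2)$, direct computation gives
$$\frac{Q'}Q=-x(1-\zeta),\qquad\frac{Q''+(xQ)'}{Q}=\zeta(3-2\zeta)-p\zeta^2\le\frac9{2p}-\frac{p\zeta^2}2.\tag{15}$$
It follows that $|\partial_t\log W_m|\le C\sqrt{p/n}$ and $|\partial_\xi\log W_m|\le Cp$. Thus Lemma 4(b) applies, for small $G$, with $\Lambda$ a fixed large multiple of $p$.

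Expand $P_{i-m}W_m$ to second order about the mean delay, and expand $W_{m+1}$ to first order in the variance. The relative remainders are $O_p(n^{-3/2})$. By (15), for small $G$,
$$P_{i-m}W_m\le\Big(1+\frac C{pn}-\frac{c\,p\zeta^2}{n}\Big)W_{m+1},\qquad W_m\asymp W_{m+1}.\tag{16}$$

Write $t_*=t_{m+1}$. By (14) and (15), there is a constant $X$ such that, for large $p$ and all $\xi$:

- On the *core* $|t-t_*|\le X\sqrt n$, we have $|\partial_t\log W_{m+1}|\le C/\sqrt n$.
- For $X\sqrt n<|t-t_*|<\sqrt{pn}$, the function $\log W_{m+1}$ decreases away from $t_*$ at rate at least $c/\sqrt n$.
- On the *far region* $|t-t_*|\ge\sqrt{pn}$, it still decreases, and $p\zeta^2\ge1$.

*Step 2: one vehicle.* Let $I_m^+=\Lambda\langle e^{\Lambda\xi}W_m,v_{i-m}\rangle$, and let $I_m^-$ be its mirror version. Put $u=v_{i-m-1}$ and $F=e^{\Lambda u}W_{m+1}(t,u(t))$. Since $G^3\le1/(pn)$ for small $G$, (9) and (16) give
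$$I_m^+\le\Big(1+\frac C{pn}\Big)I_{m+1}^+-\frac cn\,\mathcal E,\qquad\mathcal E=\int_{\rm far}F+n\Lambda^2\int FD[u].\tag{17}$$

To bound $\mathcal E$ from below, define $\bar F$ like $F$, with the function $\bar u$ of (12) in place of $u$. Then $\bar F\asymp F$ and $|\bar u'|^2\le CD[u]$. The chain rule, the three properties above and Young's inequality give, for $t>t_*$,
$$\frac{\bar F'}{\bar F}\le\frac{-c+C\mathbf 1_{\rm core}+C\mathbf 1_{\rm far}}{\sqrt n}+C\sqrt n\,\Lambda^2D[u].$$
The core term is removed by the integrating factor $\exp\big(-C\min\{(t-t_*)/\sqrt n,\,X\}\big)$, which lies between $c$ and $1$. Integrate over $t>t_*$, and argue symmetrically for $t<t_*$. The result is
$$\int F\le C\sqrt n\,F(t_*)+C\mathcal E\le Ce^{\Lambda u(t_*)}+C\mathcal E .$$
Since $I_{m+1}^+\asymp\int F$, there are constants $c_1,C_1$, independent of $p$, such that for both signs
$$I_m^\pm\le\Big(1+\frac C{pn}\Big)I_{m+1}^\pm-\frac{c_1}n\Big(I_{m+1}^\pm-C_1e^{\pm\Lambda u(t_*)}\Big)_+.\tag{18}$$

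*Step 3: the product.* Let $Y_m=I_m^+I_m^-$. The two exponentials in (18) have product one. Hence, if $Y_{m+1}\ge4C_1^2$, then for at least one sign the positive part is at least $I_{m+1}^\pm/2$. For large $p$ this gives $Y_m\le(1-c_1/(4n))Y_{m+1}$. If instead $Y_{m+1}<4C_1^2$, then $Y_m\le8C_1^2$. Iterating,
$$Y_0\le\max\big\{8C_1^2,\ C(n_0/n)^{c}\,Y_m\big\}.\tag{19}$$

For $p\ge2$ we have $\sup_\xi W_m\le Cn^{-1/2}\big(1+(t-t_m)^2/n\big)^{-1}$, and so $Y_m\le Ce^{\Lambda|J|}$. Choose $R_1$ with $R_1^c\ge e^{\Lambda|J|}$. If $i-j\ge R_1n_0$, then (19) with $m=R_1n_0$ gives $Y_0\le C$.

Otherwise, suppose that $v_j$ is $(G/R)$-Lipschitz, and take $m=i-j$. Splitting the integral at $|t-t_m|=R/(\Lambda G)$ gives
$$I_m^\pm\le Ce^{\pm\Lambda v_j(t_m)}\big(1+e^{\Lambda|J|}\Lambda G\sqrt n/R\big).$$
Since $G\sqrt n\le C\sqrt{R_1}$, a large $R=R(p)\ge2R_1$ gives $Y_m\le C$. Again $Y_0\le C$.

*Step 4: conclusion.* We have $W_0\ge cG$ on $[-2/G,2/G]$, and $v_i$ changes by at most $1/\Lambda$ in time $1/(\Lambda G)$. Hence $I_0^\pm\ge ce^{\pm\Lambda v_i(t)}/\Lambda$ for every $|t|\le1/G$. Therefore
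$$v_i(t)-v_i(t')\le\Lambda^{-1}\log(C\Lambda^2),$$
which is at most $\eta$ for large $p$. ∎

**Lemma 7.** *Assume C4. There is $R\ge2$ such that, for all small $G$, a solution that is $G$-slow from $j$ is $(G/2)$-slow from $j+\lceil R/G^2\rceil$. If in addition $v_j$ is $(G/R)$-Lipschitz, the solution is $(G/2)$-slow from $j$.*

*Proof.* We choose small numbers $a,\nu,\eta$ in this order, and then a large $R$. Let $m=\min\{i-j,\lceil\nu^2/G^2\rceil\}$, $\rho_0=\Gamma_a'$ and $\rho_{l+1}=P_{i-l}\rho_l$. By Lemma 2 and C4,
$$\sup_\xi\big(|\rho_l|+|\partial_\xi\rho_l|\big)\le\frac{C_a}{l+1}\Big(1+\frac{|t-t_l|}{\sqrt{l+1}}\Big)^{-3}.\tag{20}$$
Summing Lemma 4(a) over $l<m$ gives
$$|\langle\rho_0,v_i\rangle-\langle\rho_m,v_{i-m}\rangle|\le C_aG^2\sqrt m\le C_a\nu G .$$
Here $\langle\rho_0,v_i\rangle=-(\Gamma_a*v_i)'(0)$. Since $\int\rho_m\,dt=0$ for each $\xi$, the lower limit $\xi_0$ in $\langle\rho_m,\cdot\rangle$ may be replaced by $v_{i-m}(t_m)$. Thus
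$$|\langle\rho_m,v_{i-m}\rangle|\le\int|v_{i-m}(t)-v_{i-m}(t_m)|\,\sup_\xi|\rho_m|\,dt .$$
If $m=\lceil\nu^2/G^2\rceil$ and $v_{i-m}$ satisfies (13), then (20) bounds this by $C_a\eta G/\nu$. If $m=i-j$ and $v_j$ is $(G/R)$-Lipschitz, the bound is $C_aG/R$.

By Lemma 6, for large $R$ the first case covers every $i\ge j+R/(2G^2)$. Under the additional hypothesis, the two cases together cover every $i\ge j$. For these $i$, translation in time shows that $\Gamma_a*v_i$ has Lipschitz constant at most $C_a(\nu+\eta/\nu+1/R)G$. Also $|v_i-\Gamma_a*v_i|\le\sqrt a\,G$. Hence
$$\sqrt{D[v_i]}\le\big(C\sqrt a+C_a(\nu+\eta/\nu+1/R)\big)G .$$
The factor in front of $G$ can be made arbitrarily small. Lemma 3 then makes $e_{i+1}/G$ small, and (2) does the same for $|\dot v_{i+1}|/G$. ∎

We can now prove Theorem 1. Choose $J$ with $J_0\subset\operatorname{int}J$, take $R$ from Lemma 7, and let $G=Rg$.

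*Improved bounds.* Suppose that the solution is $G$-slow from $0$. By Lemma 7 it is $(G/2)$-slow from $0$. Put $G_k=2^{-k}G$, $j_0=0$ and $j_{k+1}=j_k+\lceil R/G_k^2\rceil$. Iterating Lemma 7 shows that the solution is $G_k$-slow from $j_k$. Since $j_{k+1}\le C/G_k^2$, this gives the first bound in (3). Applying Lemma 5 on each block $[j_k,j_{k+1}]$ gives the second:
$$\operatorname{dist}(v_i,J_0)\le C\sum_kG_k\log(1/G_k)\le Cg\log(1/g).$$

*Stability along a slow solution.* Fix $\tau$ with $\|e^{\tau A_1^\xi}\|\le1/4$ in $|\cdot|_\kappa$ for all $\xi$. Given $l$ and $t$, put $\xi=v_l(t)$. During $[t,t+\tau]$, the Jacobian blocks of vehicle $m$ differ from those of $A_1^\xi$ by at most $CG(1+\tau+|m-l|)$. By (7) and Duhamel's formula, any solution $y$ of the variational equation satisfies
$$e^{-\kappa(l-1)}|y_l(t+\tau)|\le(1/4+CG)\,|y(t)|_\kappa .$$
For small $G$, independently of $N$, the variational equation is therefore uniformly exponentially stable. For fixed $N$, it follows that a uniformly small change of $v_0$ produces a uniformly small change of the solution for all time.

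*Continuation.* Consider the inputs $v_0(0)+\lambda(v_0-v_0(0))$ for $0\le\lambda\le1$. The set of $\lambda$ whose solution is global and $G$-slow from $0$ contains $0$. It is closed by continuous dependence on bounded time intervals. For $\lambda$ in this set and small $g$, the solution is $(G/2)$-slow and its speeds stay a positive distance from the ends of $J$. By the preceding paragraph the set is also open, so it contains $1$. ∎

### Proof of Theorem 2

Suppose that the family tracks and that C4 fails on a compact interval $J_1$. Enlarge $J_1$ so that the supremum norm over $J_1$ is a norm on the given finite-dimensional space. It is then equivalent to the supremum norm over any larger compact interval. Choose $J_0$ with $J_1\subset\operatorname{int}J_0$, take $J\supset J_0$ from Definition 1, and fix $J'$.

There is a sequence of blocks, of lengths $n$ and total headways $H=\sum h_l$, such that
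$$B:=\max_{J_1}|H'|\quad\text{satisfies}\quad B/\sqrt n\to\infty .$$
Replace each block by a sub-block maximizing this ratio. Then all partial sums of the $h_l'$ within the block are $O(B)$ on $J'$. Pass to the tail that starts with the block, and number the block $1,\dots,n$.

Assume that $H'(\xi_*)=-B$ for some $\xi_*\in J_1$. The opposite sign is treated symmetrically, with a decelerating leader. Let $v_0(t)$ be $\xi_*+t/B$ clipped to $J_0$, which is an admissible input after a time shift. By tracking and (2), the solution is $G$-slow from $0$ with $G=K_1/B$, where $K_1$ is fixed.

Let $a=B\sqrt n$, so that $n=o(a)$ and $a=o(B^2)$. Fix $t$, and put $\rho_0=\Gamma_a(\cdot-t)$ and $\rho_{l+1}=P_{n-l}\rho_l$. Lemma 2 gives
$$\int\sup_\xi\big(|\rho_l|+|\partial_\xi\rho_l|\big)\le C\big(1+B/\sqrt a\big)^2 .$$
The errors in Lemma 4(a) therefore sum to $O(nG^2B^2/a)=o(1)$. Since also $G\sqrt a=o(1)$,
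$$v_n(t)=\xi_0+\langle\rho_n,v_0\rangle+o(1).$$

The function $\mathcal K$ of Lemma 2 for variance $a$ is the convolution of $\Gamma_{a-n}$ with the corresponding function for variance $n$. The latter has integral one and first absolute moment $O(\sqrt n)$. Hence $\|\mathcal K(\cdot,\xi)-\Gamma_{a-n}\|_{L^1}=o(1)$, uniformly in $\xi$. With $\Phi$ the standard normal distribution function, we obtain
$$v_n(t)=\min J_0+\int_{J_0}\Phi\Big(\frac{t-\tau(\xi)}{\sqrt{a-n}}\Big)d\xi+o(1),\qquad\tau(\xi)=H(\xi)+B(\xi-\xi_*),\tag{21}$$
uniformly in $t$.

We have $\tau'(\xi_*)=0$. The functions $H'/B$ form a bounded set in a finite-dimensional space, so they are equicontinuous. There is therefore a fixed $\eta>0$ such that every $\xi$ with $|\xi-\xi_*|\le\eta$ lies in $J_0$ and satisfies
$$|\tau(\xi)-\tau(\xi_*)|\le\eta B/(4K_1).$$
Let $t_\pm=\tau(\xi_*)\pm\eta B/(2K_1)$. Since $\Phi$ is increasing and $\sqrt a=o(B)$, (21) gives
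$$v_n(t_+)-v_n(t_-)\ge2\eta-o(1).$$
Slowness bounds the same difference by $G(t_+-t_-)=\eta$, a contradiction. ∎

## Appendix C. Checking C1–C3 for the two protocols

### Proof of Corollary 2

The steady motion is $r_i=\delta_i(\xi)$, $v_i=\xi$, and C1 is immediate. Put
$$U_i=k_i+b_is,\qquad E_i=s^2+\mu_is+(1+\varepsilon_i)U_i .$$
The linearized speeds satisfy $E_iv_i=U_i(v_{i-1}+\varepsilon_iv_{i+1})$. At $s=\mathrm j\omega$,
$$|E_i|^2-(1+\varepsilon_i)^2|U_i|^2=\omega^2\big(\omega^2+\mu_i^2+2(1+\varepsilon_i)(b_i\mu_i-k_i)\big).$$
By (5), there is a uniform $\gamma>0$ with
$$|E_i/U_i|\ge(1+\varepsilon_i)\sqrt{1+\gamma\omega^2}.\tag{22}$$
Since $1/T_i=E_i/U_i-\varepsilon_iT_{i+1}$ and $\varepsilon_N=0$, backward induction proves C3.

The polynomials $E_l$ are uniformly Hurwitz. So (22) gives $|(1+\varepsilon_l)U_l/E_l|\le1+C\alpha$ on $\operatorname{Re}s\ge-\alpha$, for small $\alpha$. For bounded $s$ in this half-plane, the equation $(sI-A_i)y=w$ implies
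$$|y_l^v|\le(1+C\alpha)\frac{|y_{l-1}^v|+\varepsilon_l|y_{l+1}^v|}{1+\varepsilon_l}+C\big(|w_l|+|w_{l+1}|\big).$$
Because $\sup_l\varepsilon_l<1$, we can choose $\kappa$, and then $\alpha$, so small that
$$\sup_l\ (1+C\alpha)\frac{e^{-\kappa}+\varepsilon_le^\kappa}{1+\varepsilon_l}<1,\qquad\sup_l\varepsilon_le^\kappa<1 .$$
The first inequality gives $|y^v|_\kappa\le C|w|_\kappa$. The acceleration equations then bound $y_l^r-\varepsilon_ly_{l+1}^r$, where $y^r$ denotes the gap coordinates. The second inequality gives $|y^r|_\kappa\le C|w|_\kappa$. The contour integral used in Lemma 1 now proves C2. ∎

### Proof of Corollary 3

Treat each group as one index in (1). For large $\bar h$ we have $\delta'>0$. Under (6), the quantity $r-\delta(v)$ decays at unit rate, and the automated vehicle has transfer function $1/(1+\delta'(\xi)s)$. There are finitely many kinds of group, and each linearization is block triangular and Hurwitz. This gives C1 and C2.

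The product of the human transfer functions in a group equals one at $s=0$. Its squared modulus on the imaginary axis is even, smooth and bounded, so it is at most $1+C_2\omega^2/(1+\omega^2)$ for some $C_2$ independent of $\bar h$. Choose $\bar h$ so that $\delta'\ge\sqrt{1+C_2}$. Then C3 holds with $\gamma=1$.

The total policy of each group is $\bar r+\bar hv$, so C4 holds and Theorem 1 applies. The converse is Corollary 1 applied to the groups. ∎
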